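# Coordinate Descent From the LASSO Computes the Global MC+ Solution

Claude

*Autonomous unpublished manuscript*

We ask whether coordinate descent, warm-started from the LASSO along a path of increasingly concave penalties, solves the nonconvex problem at the end of the path. We study correlated Gaussian designs with $n$ proportional to $p$, without assuming sparsity or restricted convexity. Two scalar equations define a branch of solutions issuing from the LASSO. Until this branch folds or meets the de Almeida–Thouless stability boundary, the algorithm follows it, with a grid spacing and a linear convergence rate that do not depend on the dimension. Its limit is the exact minimizer among all coefficient vectors of comparable prediction error. Under a further scalar inequality it is the unique global minimizer. For signals with a wide range of magnitudes, the algorithm attains the global minimum and nearly the oracle prediction error whenever the number of nonzero coefficients is at most a fixed fraction $\rho<1$ of $n$.

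KEY WORDS: Degrees of freedom; Global optimality; Kac–Rice formula; Nonconvex penalty; Proportional asymptotics; Warm start.

## 1. INTRODUCTION

Let $y=X\beta^0+e$ be a linear model with $n$ observations and $p$ features. The MC+ estimator of Zhang (2010) minimizes

$$Q(\beta)=\tfrac12\|y-X\beta\|^2+P(\beta),\qquad P(\beta)=\sum_{j=1}^p\int_0^{|\beta_j|}(\lambda-\nu t)_+\,dt, \tag{1}$$

where $\nu=1/\gamma$. We write $\theta=(\lambda,\nu)$, and $Q_\theta$ when the parameter matters. The case $\nu=0$ is the LASSO, and increasing $\nu$ moves the criterion toward subset selection.

The *SparseNet* algorithm of Mazumder, Friedman, and Hastie (2011), hereafter MFH, starts at the LASSO and increases $\nu$ in small steps. At each step it runs coordinate descent from the preceding solution. MFH studied convergence to a stationary point, and found in experiments that these warm starts give lower objective values than other strategies. They left open whether the result minimizes (1), what its risk is, and how to tune it.

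The starting point has to matter. If $p>n$ and $\nu>0$, every interpolating vector with all $|\beta_j|>\gamma\lambda$ is a local minimizer, and such vectors can predict arbitrarily badly. Existing guarantees for pathwise algorithms assume that $Q$ is convex on all sufficiently sparse supports. That assumption can fail when the fitted model uses a substantial fraction of the observations. In this regime Sakata and Xu (2018) observed numerically, for the SCAD penalty, that coordinate descent succeeds up to the de Almeida–Thouless boundary of spin glass theory.

This article establishes the following.

1. Warm-started coordinate descent follows the whole stable branch issuing from the LASSO, for correlated Gaussian designs. A bounded number of sweeps per grid point suffices.
2. Its limit is the exact minimizer of (1) among all vectors with similar prediction error, however far away they are. A scalar inequality makes it the unique global minimizer.
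3. Its prediction error solves two scalar equations and is estimated consistently by generalized cross-validation.
4. A simple rule in terms of degrees of freedom (*df*) guarantees stability. For an explicit class of signals, the branch extends beyond both restricted convexity and the recovery threshold of the LASSO.

We do not prove that the algorithm fails past the stability boundary, and our constants are not numerically explicit.

Section 2 defines the branch and Section 3 states the main theorem. Section 4 gives settings in which its conditions hold. Section 5 contains the convergence analysis, and Section 6 discusses earlier work. The longer proofs are in the Appendix.

## 2. THE EFFECTIVE THRESHOLDING OPERATOR

Fix $\kappa\in(0,1)$. We assume throughout that:

- the rows of $X$ are independent $N(0,\Sigma/n)$, and $e\sim N(0,\sigma^2I)$ is independent of $X$;
- $p/n$ and $\sigma$ lie in $[\kappa,1/\kappa]$, and $\|\beta^0\|\le\sqrt n/\kappa$;
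- $\Sigma$ has unit diagonal, $\Sigma\succeq\kappa I$, and $\max_i\sum_j|\Sigma_{ij}|\le1/\kappa$.

This covers the autoregressive designs used by MFH. The columns $x_j$ have norm close to one, and we do not rescale them.

Positive constants $c,C$ depend only on $\kappa$ and may change between lines. "With high probability" means with probability at least $1-Ce^{-cn}$, where these two constants may also depend on any tolerance in the statement. Put

$$\omega(\beta)=\Sigma^{1/2}(\beta-\beta^0),\qquad \tau(\beta)^2=\sigma^2+\|\omega(\beta)\|^2/n.$$

Thus $\tau(\beta)^2$ is the mean squared error in predicting a new response.

The set $\partial P(\beta)$ consists of the vectors $z$ with $z_j=\operatorname{sgn}(\beta_j)(\lambda-\nu|\beta_j|)_+$ if $\beta_j\ne0$, and $|z_j|\le\lambda$ otherwise. A point is *stationary* if $0\in\partial Q(\beta)=\partial P(\beta)-X^T(y-X\beta)$.

The *pattern* of $\beta$ labels each coordinate as zero, concave ($\beta_j\neq0$ and $\nu|\beta_j|<\lambda$), or flat (the remaining case). A pattern determines the support $S$ and a diagonal matrix $D$ on $S$, with entries $-\nu$ at concave coordinates and $0$ at flat ones.

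### 2.1 Two Scalar Equations

For $a>0$, $b\ge0$ and $\xi\in\mathbb R^p$, define

$$H_{a,b}(\beta;\xi)=\tfrac a2\|\omega(\beta)\|^2-b\langle\xi,\omega(\beta)\rangle+P(\beta).$$

If $a\Sigma\succ\nu I$, this function is strongly convex. Take $b=a\tau$, let $\beta_\xi$ be its minimizer, and put $\omega_\xi=\omega(\beta_\xi)$. When $\Sigma=I$, the vector $\beta_\xi$ is the MC+ threshold operator with parameters $(\lambda/a,a\gamma)$ applied to $\beta^0+\tau\xi$.

The optimality condition is

$$z_\xi:=\Sigma^{1/2}(b\xi-a\omega_\xi)\in\partial P(\beta_\xi). \tag{2}$$

Hence $\xi\mapsto(\beta_\xi,z_\xi)$ is a piecewise affine bijection onto the graph of $\partial P$. Inside each piece,

$$d\omega_\xi=\frac1aJ\,(b\,d\xi+\xi\,db-\omega_\xi\,da),\qquad J=a\,(\Sigma^{1/2})_{\cdot S}\,(a\Sigma_{SS}+D)^{-1}(\Sigma^{1/2})_{S\cdot}. \tag{3}$$

Let $\xi\sim N(0,I_p)$. By Stein's formula, the degrees of freedom of this operator are $df=E\operatorname{tr}J=E\langle\xi,\omega_\xi\rangle/\tau$. The equations for $(a,\tau)$ are

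$$a=1-df/n,\qquad \tau^2=\sigma^2+E\|\omega_\xi\|^2/n. \tag{4}$$

For $\nu=0$ these are the known equations for the LASSO (Bayati and Montanari 2012; Celentano, Montanari, and Wei 2023).

### 2.2 Regular Solutions

With $\zeta_t=t\xi+(1-t)\omega_\xi/\tau$, define

$$\chi_1=\frac1nE\operatorname{tr}J^2,\qquad \chi_2=\min_{t\in\mathbb R}\Big\{at^2+\frac1nE\,\zeta_t^TJ\zeta_t\Big\}.$$

We call a solution $(\theta,a,\tau)$ of (4) *$\kappa$-regular* if $\lambda\in[\kappa,1/\kappa]$, $\tau\le1/\kappa$, and

$$a\Sigma-\nu I\succeq\kappa I,\qquad \chi_1\le1-\kappa,\qquad\chi_2\le1-\kappa. \tag{5}$$

In particular $\kappa\le a\le1$ and $\nu\le1-\kappa$. The first condition makes the operator continuous. The second is the de Almeida–Thouless (1978) condition. The next lemma shows that the third excludes a fold.

**Lemma 1.** Write (4) as the vanishing of

$$\Big(E\langle\xi,\omega_\xi\rangle/n+b-\tau,\ \ \tfrac12\big(\sigma^2+E\|\omega_\xi\|^2/n-\tau^2\big)\Big). \tag{6}$$

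The Jacobian of (6) in $(a,\tau)$ is singular exactly when $\chi_2=1$. At a $\kappa$-regular solution its inverse has norm at most $C$.

*Proof.* Let $V$ have columns $\xi$ and $\omega_\xi/\tau$, and put $A=E\,V^TJV/n+\operatorname{diag}(a,0)$. By (3), the Jacobian in the coordinates $(\log b,-\log a)$ is $\operatorname{diag}(\tau,\tau^2)(A-\mathbf1\mathbf1^T)$.

Now $\chi_2$ is the minimum of $x^TAx$ subject to $\mathbf 1^Tx=1$, and the minimizer is $A$-orthogonal to $d=(1,-1)^T$. Using these two vectors as a basis gives $\det(A-\mathbf1\mathbf1^T)=(\chi_2-1)\,d^TAd$. Finally $d^TAd\ge a$, and $\|A\|\le C$ at a regular solution. ∎

The map (6) is Lipschitz in $\theta$, by strong convexity of $H$. A regular solution therefore continues as a Lipschitz function of $\theta$ for as long as it stays regular. We call the result a *regular branch*.

### 2.3 A Condition for Global Optimality

Define

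$$\Psi(\tau';a',b')=b'\tau'-\tfrac12b'^2-\tfrac{a'}2(\tau'^2-\sigma^2)+\frac1nE\min_\beta H_{a',b'}(\beta;\xi).$$

At a solution of (4), put $q=\Psi(\tau;a,b)=b^2/2+EP(\beta_\xi)/n$.

**Condition (G).** For every $\tau'\ge\sigma$ there are $0<a'\le1/(\kappa\tau'^2)$ and $0\le b'\le\sqrt{a'/\kappa}$ such that

$$\Psi(\tau';a',b')\ge q+\kappa\min\{(\tau'-\tau)^2,1\}.$$

This is a quantitative way of saying that $\tau$ uniquely minimizes the scalar function $\sup_{a',b'}\Psi(\cdot\,;a',b')$.

## 3. THE ALGORITHM AND THE MAIN THEOREM

**Algorithm 1.**

1. Take a grid $\theta_0,\dots,\theta_N$ with $\nu_0=0$, and compute the LASSO solution at $\theta_0$.
2. For $l=1,\dots,N$, start from the preceding output and perform at least $m_0$ sweeps. A sweep minimizes $Q_{\theta_l}$ exactly over $\beta_1,\dots,\beta_p$ in turn.

The inner loop of *SparseNet* has this form, with or without its recalibration of $\lambda$. For a fitted vector $\hat\beta$ with pattern $(S,D)$, define

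$$\widehat{df}=\operatorname{tr}\{X_S(X_S^TX_S+D)^{-1}X_S^T\},\qquad \mathrm{GCV}=\frac{\|y-X\hat\beta\|^2/n}{(1-\widehat{df}/n)^2}.$$

**Theorem 1.** There are $\eta,m_0,c,C>0$, depending only on $\kappa$, with the following property. Let $(\theta_l,a_l,\tau_l)$, $0\le l\le N$, be $\kappa$-regular solutions with $\nu_0=0$, and suppose that consecutive solutions are within distance $\eta$. With probability at least $1-CNe^{-cn}$, there is for each $l\geq1$ a strict local minimizer $\hat\beta_l$ of $Q_{\theta_l}$ such that:

(a) After $m$ sweeps at grid point $l$, the iterate satisfies $\|\beta-\hat\beta_l\|^2\le Cne^{-cm}$.

(b) The vector $\hat\beta_l$ is the unique minimizer of $Q_{\theta_l}$ over $\{\beta:|\tau(\beta)-\tau_l|\le c\}$.

(c) If (G) holds at grid point $l$, then $\hat\beta_l$ is the unique minimizer of $Q_{\theta_l}$ over $\mathbb R^p$.

(d) For any $\epsilon>0$, both $\tau(\hat\beta_l)^2$ and $\mathrm{GCV}$ are within $\epsilon$ of $\tau_l^2$. For this part the constants in the probability bound also depend on $\epsilon$.

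*Remark 1.* On a regular branch of bounded length, $N$ can be chosen independently of $n$. After the LASSO fit, reaching the last solution to squared error $n\epsilon$ costs $O(np\log(2/\epsilon))$ operations for $\epsilon<1$. Neither the updates nor GCV use $\Sigma$, $\sigma$ or $\beta^0$.

*Remark 2.* Part (b) identifies the only way to miss the global minimizer on a regular branch. At the first grid point where this happens, the prediction error of the global minimizer must jump by a fixed amount, however fine the grid is.

## 4. WHERE THE CONDITIONS HOLD

### 4.1 A Rule in Terms of *df*

Let $s_{\min}$ be the smallest eigenvalue of $\Sigma$.

**Theorem 2.** (a) A solution of (4) has $\chi_1<1$ and $\chi_2<1$ whenever

$$\gamma\,s_{\min}\Big(1-\frac{df}n\Big)\min\Big\{1-\frac{df}n,\ \frac{\sigma^2}{\tau^2}\Big\}>1. \tag{7}$$

(b) Take a solution with $\nu=0$, $\lambda\in[\kappa,1/\kappa]$, $a\ge\kappa$ and $\tau\le1/\kappa$. It extends at fixed $\lambda$ to a $\kappa'$-regular branch on $0\le\nu\le\kappa'$, and (G) holds along it with constant $\kappa'$. Here $\kappa'>0$ depends only on $\kappa$.

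Inequality (7) is a high-dimensional counterpart of the condition $\gamma>1$ that makes the univariate problem convex. It also suggests a reason for the *df* calibration of MFH. If *df* grows as $\gamma$ falls, the margin in (7) shrinks for two reasons, and holding *df* fixed removes one of them.

### 4.2 Beyond Restricted Convexity

The next theorem has no hypothesis about (4).

**Theorem 3.** Let $\Sigma=I$, $0<\rho<1$ and $4/(1-\rho)\le\gamma<\infty$. Let $\epsilon$ be sufficiently small in terms of $\kappa,\rho,\gamma$. Suppose that $\beta^0$ has at most $\rho n$ nonzero entries, and that no interval $[t,2t]$ with $t>0$ contains more than $\epsilon^3n$ of their magnitudes. Put $\bar\lambda=\epsilon^{-3/2}/\kappa$. Then the path

$$(\bar\lambda,0)\ \to\ (\bar\lambda,1/\gamma)\ \to\ (\sigma/\epsilon,1/\gamma)$$

carries a $\kappa'$-regular branch, with $\kappa'$ independent of $n$. At its end,

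$$\tau^2\le(1+C\epsilon)\,\sigma^2/(1-\rho),\qquad C=C(\kappa,\rho,\gamma).$$

With high probability, the limit of Algorithm 1 there, on a fixed grid as in Theorem 1, is the unique global minimizer of $Q$.

With $\rho n$ nonzero coefficients, $\sigma^2/(1-\rho)$ is the limiting prediction error of least squares on the true support. The theorem allows $\rho$ above the curve of Donoho and Tanner (2009), where $\ell_1$ minimization fails even without noise.

Take also $\gamma=4/(1-\rho)$ and $\rho>9/25$. The smallest eigenvalue of the Gram matrix on the true support tends to $(1-\sqrt\rho)^2<1/\gamma$. So $Q$ is not convex even on that one support.

## 5. CONVERGENCE ANALYSIS

For a stationary point $\hat\beta$ with residual $r\ne0$, put

$$\hat\tau=\tau(\hat\beta),\qquad\hat b=\|r\|/\sqrt n,\qquad\hat a=\hat b/\hat\tau.$$

Form $\hat J$ by (3) from $\hat a$ and the pattern of $\hat\beta$. Call $\hat\beta$ *stable* if

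$$\hat a\Sigma\succ\nu I\quad\text{and}\quad\operatorname{tr}(\hat J^2-\hat J)\le n\hat a. \tag{8}$$

For the LASSO, $\hat J$ is a projection, so (8) always holds.

**Proposition 1.** There are $\delta_0,\delta_1,\delta_2,c>0$, depending only on $\kappa$, with the following property. Fix a $\kappa$-regular solution and $\epsilon>0$. With high probability, every stable stationary point $\hat\beta$ with $(\hat a,\hat\tau)$ within $\delta_0$ of $(a,\tau)$ satisfies:

(i) The numbers $\hat a$, $\hat\tau$, $Q(\hat\beta)/n$ and $\widehat{df}/n$ are within $\epsilon$ of $a$, $\tau$, $q$ and $1-a$.

(ii) If $\|\beta-\hat\beta\|\le\delta_1\sqrt n$ and $s\in\partial Q(\beta)$, then $\langle s,\beta-\hat\beta\rangle\ge c\|\beta-\hat\beta\|^2$.

(iii) If $\beta\ne\hat\beta$ and $|\tau(\beta)-\tau|\le\delta_2$, then $Q(\beta)>Q(\hat\beta)$.

(iv) If $\|\theta'-\theta\|\le\delta_1$, every stationary point of $Q_{\theta'}$ within $\delta_1\sqrt n$ of $\hat\beta$ is stable.

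Part (i) improves a fixed error $\delta_0$ to an arbitrarily small one. This prevents errors from accumulating along the path. Integrating (ii) along a segment gives

$$Q(\beta)-Q(\hat\beta)\ge c\|\beta-\hat\beta\|^2\qquad\text{for }\|\beta-\hat\beta\|\le\delta_1\sqrt n. \tag{9}$$

The proposition does not assert that such a point exists. The next lemma supplies the first one, and the algorithm supplies the others.

**Lemma 2.** Fix a $\kappa$-regular solution. The following hold with high probability.

(a) If $\nu=0$, some minimizer of $Q$ has $(\hat a,\hat\tau)$ within $\delta_0$ of $(a,\tau)$.

(b) If $\nu>0$ and (G) holds, then $Q$ attains its minimum, and any minimizer with $|\tau(\beta)-\tau|\ge\delta_2$ has $Q(\beta)\ge n(q+c)$.

*Proof of Theorem 1.* Let $U$ be the strict upper triangle of $X^TX$. With high probability,

$$\|X\|\le C,\qquad\|e\|\le C\sqrt n,\qquad\min_j\|x_j\|^2\ge1-\kappa/2,\qquad\|U\|\le C.$$

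Only the last bound needs comment. The row sums of $\Sigma$ bound $\|EU\|$. For unit vectors $u,v$, the variable $u^T(U-EU)v$ is an average of $n$ independent centered Gaussian quadratic forms with Frobenius norm at most $C$. Bernstein's inequality and a net of $9^{2p}$ pairs finish the bound.

Assume also the conclusions of Lemma 2, and those of Proposition 1 with $\epsilon=\eta$, at all grid points. Lemma 2(a) gives a stable point $\hat\beta_0$. It is the unique LASSO solution by (9) and convexity.

Suppose that Proposition 1 applies to $\hat\beta_{l-1}$, and that the warm start is within $\eta\sqrt n$ of it. Write $Q=Q_{\theta_l}$. On the ball in (9) we have $|Q-Q_{\theta_{l-1}}|\le C\eta n$, so

$$Q(\beta)-Q(\hat\beta_{l-1})\ge c\|\beta-\hat\beta_{l-1}\|^2-C\eta n.$$

At the warm start the left side is at most $C\eta n$. Each univariate problem is $\kappa/2$-strongly convex, so $Q$ is nonincreasing along the continuous polygonal path through the coordinate updates. For small $\eta$, this path therefore stays within $C\sqrt{\eta n}$ of $\hat\beta_{l-1}$, for any number of sweeps.

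If a sweep takes $\beta$ to $\beta^+$, strong convexity and the univariate optimality conditions give

$$Q(\beta)-Q(\beta^+)\ge c\|\beta^+-\beta\|^2,\qquad s:=U(\beta^+-\beta)\in\partial Q(\beta^+). \tag{10}$$

Thus $s\to0$ along the infinite sequence of sweeps, and any limit point $\hat\beta_l$ is stationary. It is stable by (iv), and its pair $(\hat a,\hat\tau)$ is within $C\sqrt\eta\le\delta_0$ of $(a_l,\tau_l)$. Hence Proposition 1 applies to $\hat\beta_l$, and all the iterates lie in its ball.

Put $v=\beta^+-\hat\beta_l$. Part (ii) gives $\|v\|\le C\|s\|$. Since $Q+\nu\|\cdot\|^2/2$ is convex,

$$Q(\beta^+)-Q(\hat\beta_l)\le\langle s,v\rangle+\tfrac\nu2\|v\|^2\le C\|s\|^2\le C\{Q(\beta)-Q(\beta^+)\}.$$

The objective gap therefore contracts by a fixed factor in each sweep, and (9) gives (a). Choosing $m_0$ with $Ce^{-cm_0}\le\eta^2$ closes the induction.

Part (b) is (iii). Part (c) follows from (i), (iii) and Lemma 2(b), or from convexity when $\nu=0$. Part (d) follows from (i) with a smaller tolerance. ∎

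## 6. OTHER APPROACHES

*Restricted convexity.* Zhang (2010), Wang, Liu, and Zhang (2014), Loh and Wainwright (2015), and Zhao, Liu, and Zhang (2018) obtain statistical and computational guarantees when sparse eigenvalues dominate the concavity of the penalty. Their designs need not be Gaussian, but their condition fails in the example of Section 4.2. Jiao et al. (2021) prove linear convergence of coordinate descent to a stationary point, which need not be a global minimizer. Our passage from (ii) and (10) to a linear rate is the error-bound argument of Luo and Tseng (1993).

*Replica calculations and message passing.* For independent features, Sakata and Xu (2018) and Obuchi and Sakata (2019) derived equations and stability conditions of the type (4)–(5) nonrigorously. The closest rigorous result is that of Vilucchio et al. (2025). They identify the limiting minimum value and overlaps for general losses, with $\Sigma=I$ and either a norm constraint or a quadratically growing penalty. They combine Gordon's lower bound, which underlies our condition (G), with a message passing iteration whose parameters come from the scalar problem. That iteration attains the minimum to leading order in $n$. Theorem 1 obtains the minimizer itself, by ordinary coordinate descent, and allows correlated features.

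*Counting stationary points.* Fan, Mei, and Montanari (2021) and Celentano, Fan, and Mei (2023) studied the TAP free energy through the Kac–Rice formula. The latter also apply Gaussian comparison conditionally on stationarity, and we adopt that strategy. Celentano (2024) gives an alternative based on message passing. Our treatment of coordinates near a kink follows an idea of Bayati and Montanari (2012), and the contraction of correlations in Section A.4 goes back to Bolthausen (2014). The consistency of GCV for the LASSO in this setting is in Celentano, Montanari, and Wei (2023). Fletcher, Rangan, and Goyal (2012) showed that a wide range of magnitudes helps greedy selection.

## APPENDIX A

In Sections A.1–A.5 we fix a $\kappa$-regular solution. Let $\mathcal K$ be the ball of radius $\delta_0$ about $(a,\tau)$, chosen so small that $a'\Sigma-\nu I\succeq\kappa I/2$ on it. We may assume that $n$ is large. We use two standard tools.

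*Concentration.* If $f$ is a $C$-Lipschitz function of a standard Gaussian vector and $Ef^2\le Cn$, then $|f^2-Ef^2|\le\epsilon n$ with high probability. This applies to $\|\omega_\xi\|^2$, and by polarization to $\langle\xi,\omega_\xi\rangle$. It also applies to

$$2\min_\beta H_{a,b}+b^2\|\xi\|^2/a=\min_\beta\big\{\|\sqrt a\,\omega(\beta)-b\xi/\sqrt a\|^2+2P(\beta)\big\},$$

whose square root is $b/\sqrt a$-Lipschitz even when $H$ is not convex. So $\min H$ and $P(\beta_\xi)$ concentrate as well.

*Comparison* (Gordon 1988; Thrampoulidis, Oymak, and Hassibi 2015). Let the matrix $G$ and the vectors $h,g$ have independent standard normal entries, with $h$ as long as a column of $G$ and $g$ as long as a row. For a compact set $\mathcal S$ and a continuous function $f$, put

$$V=\min_{x\in\mathcal S}\{\|Gx\|^2+f(x)\},\qquad V'=\min_{x\in\mathcal S}\{(\|h\|\|x\|+\langle g,x\rangle)_+^2+f(x)\}.$$

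Then $\Pr(V<t)\le2\Pr(V'\le t)$. If $\mathcal S$ and $f$ are convex, then also $\Pr(V>t)\le2\Pr(V'\ge t)$.

### A.1 Regularity of the Thresholding Operator

By (2), $\|\omega_\xi\|\le C(\sqrt n+\|\xi\|)$. By strong convexity, changing $(\xi,a,\tau)$ to $(\xi',a',\tau')$, with $(a',\tau')\in\mathcal K$, moves $(\beta_\xi,z_\xi)$ by at most

$$C\|\xi'-\xi\|+C(\sqrt n+\|\xi\|)\,\|(a',\tau')-(a,\tau)\|. \tag{A.1}$$

For $0<\mu\le\kappa/2$, call coordinate $j$ of $(\beta,z)$ *$\mu$-safe* if one of the following holds:

- $\beta_j=0$ and $|z_j|\le\lambda-\mu$;
- $\mu\le|\beta_j|\le1/\mu$ and $\big|\nu|\beta_j|-\lambda\big|\ge\mu$.

A safe coordinate keeps its label and sign if $(\beta_j,z_j)$ moves by at most $\mu/4$ and $\theta$ moves by at most $\mu^2/4$.

We refer to $\operatorname{tr}J$, $\operatorname{tr}J^2$, $\xi^TJ\xi$, $\xi^TJ\omega_\xi$ and $\omega_\xi^TJ\omega_\xi$, each divided by $n$, as the *five statistics*.

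**Lemma A.1.** There is a set $\mathcal G_0$ of Gaussian measure at least $0.9$ on which $\|\xi\|\le C\sqrt n$ and (a)–(c) hold for all small $\mu,\delta$.

(a) At most $C\mu^{1/4}n$ coordinates of $(\beta_\xi,z_\xi)$ are not $\mu$-safe.

(b) Let $\|\theta'-\theta\|\le\delta$, and let $(\beta',z')$ lie in the graph of $\partial P_{\theta'}$, within $\delta\sqrt n$ of $(\beta_\xi,z_\xi)$. Then the two patterns differ in at most $C\delta^cn$ coordinates.

(c) Form $J'$ from a pattern that differs from that of $\beta_\xi$ in at most $\delta n$ coordinates, and from parameters within $\delta$ of $(a,\nu)$. Replacing $J$ by $J'$ changes the five statistics by at most $C\delta^c$.

Moreover, the five statistics are within any fixed $\epsilon$ of their means with high probability. Moving $(a,\tau)$ by $\delta$ changes these means by at most $C\delta^c+Ce^{-c\delta^2n}$.

*Proof.* (a) Put $x=b\Sigma^{1/2}\xi$. Given its other coordinates, $x_j$ has density at most $C$. Change $x_j$ alone by $\Delta x_j$. By (2) and strong convexity,

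$$\kappa\|\Delta\beta\|^2\le\Delta x_j\,\Delta\beta_j,\qquad|\Delta x_j|\le|\Delta z_j|+C\|\Delta\beta\|.$$

Hence $|\Delta x_j|\le C(|\Delta\beta_j|+|\Delta z_j|)$. So $(\beta_j,z_j)$ falls in any given set of diameter $d$ with probability at most $Cd$.

An unsafe coordinate either has $|\beta_j|\ge c/\sqrt\mu$, or lies in one of four sets of diameter $C\sqrt\mu$ around the corners of the graph. To see this at the knots $\pm\lambda/\nu$, treat $\nu<\sqrt\mu$ and $\nu\ge\sqrt\mu$ separately. Since $E\|\beta_\xi\|^2\le Cn$, the expected number of unsafe coordinates is at most $C\sqrt\mu\,n$. Apply Markov's inequality and sum over dyadic $\mu$.

(b) Take $\mu=\delta^{1/3}$. At most $16\delta^2n/\mu^2$ coordinates move by more than $\mu/4$, so the claim follows from (a).

(c) For a fixed pattern, $J$ is Lipschitz in $(a,\nu)$ in operator norm. It remains to change the pattern on a set $T$.

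Let $M=a\Sigma_{SS}+D$. For a suitable constant $C_0$, the matrix $I-M/C_0$ has $\ell_2$ operator norm at most $1-c$ and $\ell_\infty$ operator norm at most $C$. By Riesz–Thorin interpolation, its $\ell_k$ norm is at most $1-c/2$ for some real $k>2$ depending only on $\kappa$. Thus $M^{-1}$ is uniformly bounded on $\ell_k$. This is the device of Meyers (1963).

Include $\|\Sigma^{1/2}\xi\|_k\le Cn^{1/k}$ in the definition of $\mathcal G_0$. By (2), $\Sigma^{1/2}\omega_\xi$ satisfies a bound of the same form. Let $x$ be either vector or their sum. Put $f=M^{-1}x_S$, extended by zero, and $d=x-a\Sigma f$. Define $f',d'$ likewise for the other pattern. Then

$$\langle x,f-f'\rangle=\sum_j(d'_jf_j-d_jf'_j).$$

The terms outside $T$ vanish. Hölder's inequality bounds the sum by $Cn(|T|/n)^{1-2/k}$, which handles the three quadratic forms. For arbitrary $x$ the same sum vanishes when $f_T=f'_T=0$. So $J-J'$ has rank at most $4|T|$, which handles the two traces.

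For the last assertions, fix one statistic. The parts of $\mathcal G_0$ on which it is at most, or at least, its median each have measure at least $0.4$. A Gaussian vector is within $\delta\sqrt n$ of both parts with probability $1-Ce^{-c\delta^2n}$. By (A.1), (b) and (c), its statistic at any parameters within $\delta$ is then within $C\delta^c$ of that median. The statistics have bounded second moments, so the claims about the means follow. ∎

By this lemma, the Jacobian of (6) is nearly constant on $\mathcal K$ when $\delta_0$ is small. Lemma 1 then gives

$$\|\text{value of (6) at }(a',\tau')\|\ge c\,\|(a',\tau')-(a,\tau)\|\qquad\text{on }\mathcal K. \tag{A.2}$$

### A.2 A Determinant Bound

The identity in the next proof belongs to the family of duality formulas for characteristic polynomials (Brézin and Hikami 2001). We derive it directly.

**Lemma A.2.** Let $B$ be symmetric and $A\succ0$. Let $W$ be the sum of $n-1$ independent matrices $xx^T$ with $x\sim N(0,A/n)$. For $0<a\le2$,

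$$E\det(B+W)^2\le Cn^3(ae)^{-2n}\max_{t\in\mathbb C,\ |t|=a}\big|e^{nt}\det(B+tA)\big|^2.$$

*Proof.* By congruence we may take $A=I$. Let $W_m$ be the sum of $m$ terms, and put

$$f_m(s,t)=E\{\det(B+W_m+sI)\det(B+W_m+tI)\}.$$

The rank-one determinant formula and the covariance formula for Gaussian quadratic forms give

$$f_{m+1}=\Big(1+\frac{\partial_s}n\Big)\Big(1+\frac{\partial_t}n\Big)f_m-\frac2{n^2}\,\frac{(\partial_s-\partial_t)f_m}{s-t}.$$

Equivalently, $e^{n(s+t)}f_{m+1}=n^{-2}\mathcal C(e^{n(s+t)}f_m)$, where

$$(s-t)^4\,\mathcal Cf=\tfrac12\partial_s\{(s-t)^4\partial_tf\}+\tfrac12\partial_t\{(s-t)^4\partial_sf\}.$$

Direct differentiation gives $\mathcal C(st)^{-k-3}=(k+1)(k+3)(st)^{-k-4}$. Define

$$I_k(f)=\frac1{(2\pi i)^2}\oint_{|s|=a}\oint_{|t|=a}(s-t)^4e^{n(s+t)}(st)^{-k-3}f\,ds\,dt.$$

Then $I_0(f)=6f(0,0)$. Integration by parts gives $I_k(f_{m+1})=n^{-2}(k+1)(k+3)I_{k+1}(f_m)$. Hence

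$$f_{n-1}(0,0)=\frac{(n-1)!\,(n+1)!}{12\,n^{2n-2}}\,I_{n-1}(f_0).$$

Bound the integrand by its maximum and apply Stirling's formula. ∎

This is where stability enters. Let $m_j\in(-a,0]$ be the eigenvalues of $\Sigma_{SS}^{-1}D$. The nonzero eigenvalues of $J$ are $h_j=a/(a+m_j)$. For $t=ae^{i\phi}$,

$$|t+m_j|^2=(a+m_j)^2\{1+2h_j(h_j-1)(1-\cos\phi)\},\qquad|e^{nt}|=e^{na-na(1-\cos\phi)}.$$

If $\operatorname{tr}(J^2-J)\le na$, it follows that

$$\max_{|t|=a}|e^{nt}\det(D+t\Sigma_{SS})|=e^{na}\det(D+a\Sigma_{SS}). \tag{A.3}$$

### A.3 Counting Stable Stationary Points

Consider a deterministic triple $(\hat\beta,\hat z,\hat a)$ with $\hat z\in\partial P(\hat\beta)$. Define

$$\hat\omega=\omega(\hat\beta),\quad\hat\tau=\tau(\hat\beta),\quad\hat b=\hat a\hat\tau,\quad\hat\xi=\frac{\Sigma^{-1/2}\hat z+\hat a\hat\omega}{\hat b},\quad R=\Big(I-\frac{\hat\omega\hat\omega^T}{n\hat\tau^2}\Big)^{1/2}.$$

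By (2), $(\hat\beta,\hat z)$ is the image of $\hat\xi$ at the parameters $(\hat a,\hat\tau)$. We consider only triples with $(\hat a,\hat\tau)\in\mathcal K$.

The vector $y-X\hat\beta$ is $N(0,\hat\tau^2I)$. Condition on its being $r$, where $\|r\|^2=n\hat b^2$. The rows of $X$ are then independent Gaussian vectors with means $-r_i\Sigma^{1/2}\hat\omega/(n\hat\tau^2)$ and covariance $\Sigma^{1/2}R^2\Sigma^{1/2}/n$. Conditioning further on $X^Tr=\hat z$ gives

$$X^TX=\frac{\hat z\hat z^T}{n\hat b^2}+\tilde X^T\tilde X,\qquad\tilde X=GR\Sigma^{1/2}/\sqrt n, \tag{A.4}$$

with $G$ a standard Gaussian $(n-1)\times p$ matrix. We call (A.4) the *planted law*.

For a stable triple, Lemma A.2 and (A.3) imply that under this law

$$E\det(X_S^TX_S+D)^2\le Cn^3\Delta^2,\qquad\Delta=\det(\hat a\Sigma_{SS}+D)\,\hat a^{-n}e^{n(\hat a-1)}. \tag{A.5}$$

Indeed, the matrix $B+tA$ of the lemma differs from $D+t\Sigma_{SS}$ by a bounded matrix of rank at most two. Since $\|(D+t\Sigma_{SS})^{-1}\|\le C$ for $|t|=\hat a$, this costs only a constant factor.

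**Lemma A.3.** Let $\mathcal G$ have Gaussian measure at least $1/2$, and let $\epsilon>0$. Call a triple *typical* if $(\hat a,\hat\tau)$ is within $\epsilon$ of $(a,\tau)$ and $\hat\xi$ is within $\epsilon\sqrt n$ of $\mathcal G$. Let $\mathcal E$ be a Borel property of the triple and $X^TX$. Suppose that $\mathcal E$ holds with high planted probability, uniformly over typical stable triples.

Then with high probability every stable stationary point with $(\hat a,\hat\tau)\in\mathcal K$ is typical, has property $\mathcal E$, and satisfies $|\det(X_S^TX_S+D)|\ge e^{-\epsilon n}\Delta$.

*Proof.* We use the Kac–Rice formula (Azaïs and Wschebor 2009, theorems 6.2 and 6.4). Let $F$ be a smooth random map from an open subset of $\mathbb R^d$ to $\mathbb R^d$. Suppose that it is affine in a finite Gaussian vector $Z$, and that $F(x)$ has a density $p_x$ for each $x$. Then

$$E\sum_{F(x)=0}f(x,Z)=\int E\big[\,|\det F'(x)|\,f(x,Z)\mid F(x)=0\big]\,p_x(0)\,dx.$$

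Both sides are integrals of $f$ against locally finite measures. The formula therefore extends from continuous to nonnegative Borel $f$.

On each affine piece of the graph of $\partial P$, use the coordinates $w=(\hat\beta_S,\hat z_{S^c})$. Apply the formula to

$$F(r,w)=(r-y+X\hat\beta,\ \hat z-X^Tr),\qquad r\ne0.$$

Boundaries of pieces are null sets and contribute nothing. The Jacobian determinant is $\det(X_S^TX_S+D)$.

Given $r$, the vector $\Sigma^{-1/2}X^Tr$ is $N(-\hat a^2\hat\omega,\hat b^2R^2)$. We have $\det R=\sigma/\hat\tau$ and $R^{-2}=I+\hat\omega\hat\omega^T/(n\sigma^2)$. Completing the square gives

$$\frac{\|R^{-1}(\Sigma^{-1/2}\hat z+\hat a^2\hat\omega)\|^2}{\hat b^2}=\|\hat\xi\|^2-n(1-\hat a)^2+\frac{\hat d^2}{n\sigma^2},\qquad\hat d=\langle\hat\xi,\hat\omega\rangle-n(\hat\tau-\hat b).$$

The planted law does not depend on the direction of $r$. Integrating out that direction leaves a density for $\hat a$ of at most $C\sqrt n\,\hat a^ne^{-n(\hat a^2-1)/2}$. Together with the factor $e^{n(1-\hat a)^2/2}$, this exactly cancels the factor $\hat a^{-n}e^{n(\hat a-1)}$ in $\Delta$.

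By (A.5) and the Cauchy–Schwarz inequality, the expected number of stable stationary points with a property $\mathcal B$ is therefore at most

$$Cn^2\iint\frac{\det(\hat a\Sigma_{SS}+D)}{\hat b^p\det\Sigma^{1/2}}\ \varphi(\hat\xi)\ e^{-\hat d^2/(2n\sigma^2)}\ \Pr\nolimits_{\rm planted}(\mathcal B)^{1/2}\,dw\,d\hat a. \tag{A.6}$$

Here $\varphi$ is the standard Gaussian density on $\mathbb R^p$, and the integral runs over the stable triples in all pieces.

Split $\mathcal K$ into $Cn^2$ cells of diameter at most $1/n$, and choose a point $(a',\tau')$ in each. With $(\hat\beta,\hat z)$ fixed, the logarithms of the first three factors in (A.6) are $Cn$-Lipschitz in $(\hat a,\hat\tau)$. Replacing this pair by $(a',\tau')$ therefore costs a constant factor, and it moves $\hat\xi$ by at most $C/\sqrt n$. After the replacement, the first factor is the Jacobian of the bijection $w\mapsto\xi$ in (2).

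Each cell thus contributes at most $Cn^2$ times an expectation over $\xi\sim N(0,I)$ at the parameters $(a',\tau')$. The integrand is at most one, and it vanishes unless $|\tau(\beta_\xi)-\tau'|\le1/n$. There are three cases.

- Suppose that $(a',\tau')$ is more than $\epsilon/2$ from $(a,\tau)$. By (A.2), one coordinate of (6) has size at least $c\epsilon$. By concentration, either the constraint on $\tau(\beta_\xi)$ or the factor involving $\hat d$ makes the expectation exponentially small.
- Vectors $\xi$ farther than $\epsilon\sqrt n/2$ from $\mathcal G$ have exponentially small Gaussian measure.
- The remaining triples are typical. For them the last factor in (A.6) is exponentially small when $\mathcal B$ is the failure of $\mathcal E$.

Finally, the points with $|\det|<e^{-\epsilon n}\Delta$ obey (A.6) with $e^{-\epsilon n}$ as the last factor. Markov's inequality completes the proof. ∎

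### A.4 Proof of Proposition 1

The tolerance $\epsilon$ is chosen last and may be arbitrarily small. Let $g$ be an independent copy of $\xi$, and put $\xi_\psi=\xi\cos\psi+g\sin\psi$. The Hermite expansion and the inequality $1-x^k\le k(1-x)$ on $[-1,1]$ give

$$E\|\omega_{\xi_\psi}-\omega_\xi\|^2\le2n\tau^2\chi_1(1-\cos\psi).$$

By concentration and a finite net in $\psi$, the following hold with high probability for all $\psi\in[0,\pi]$:

$$\begin{aligned}\|\omega_{\xi_\psi}-\omega_\xi\|^2&\le2n\tau^2\chi_1(1-\cos\psi)+\epsilon n,\\ \min H_{a,b}(\cdot\,;\xi_\psi)&\ge E\min H_{a,b}-\epsilon n.\end{aligned} \tag{A.7}$$

Let $\mathcal G$ consist of the $\xi\in\mathcal G_0$ with two properties. First, the five statistics and the quantities $\|\omega_\xi\|^2/n$, $\langle\xi,\omega_\xi\rangle/n$ and $P(\beta_\xi)/n$ are within $\epsilon$ of their means. Second, (A.7) holds with high conditional probability given $\xi$. By Markov's inequality, $\mathcal G$ has measure at least $1/2$.

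By Lemma A.3, it suffices to work under the planted law at a typical stable triple. Choose a *reference* $\xi\in\mathcal G$ within $2\epsilon\sqrt n$ of $\hat\xi$. By (A.1), $(\hat\beta,\hat z)$ is within $C\epsilon\sqrt n$ of $(\beta_\xi,z_\xi)$. This proves the first three claims of (i).

For a displacement $v$, write $u=\Sigma^{1/2}v$ and

$$\alpha=\frac{\langle\hat\omega,u\rangle}{\sqrt n\,\hat\tau},\qquad\bar\alpha=\|Ru\|=(\|u\|^2-\alpha^2)^{1/2},\qquad Y=\frac{\langle\hat\xi,u\rangle}{\sqrt n},\qquad Z=\frac{\langle g,u\rangle}{\sqrt n}.$$

Then $\langle\hat z,v\rangle/(\sqrt n\,\hat b)=Y-\alpha$. Apply the comparison inequality to (A.4). In proving a lower bound over a compact set, we may replace

$$\|Xv\|^2\quad\text{by}\quad(\alpha-Y)^2+(\bar\alpha-Z)_+^2-\delta\|u\|^2. \tag{A.8}$$

The replacement doubles the failure probability and adds $Ce^{-c\delta^2n}$. The last term in (A.8) absorbs the fluctuation of $\|h\|$ and the component of $g$ along $\hat\omega$.

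**Step 1: Curvature.** We show that there are $c_0,\delta_3>0$ such that, with high probability,

$$X_{S'}^TX_{S'}+D'\succeq c_0I \tag{A.9}$$

for every pattern $(S',D')$ within $\delta_3n$ coordinates of the reference pattern.

Fix such a pattern, and form $J'$ at the parameter $a$. Let $t$ attain the minimum defining $\chi_2$, so that $|t|\le a^{-1/2}$. Use Lemma A.1(c) and concentration in $g$. With probability $1-Ce^{-c\delta^2n}$, the four numbers

$$g^TJ'g/n,\qquad\|J'g\|^2/n,\qquad g^TJ'\zeta_t/n,\qquad\zeta_t^TJ'\zeta_t/n$$

are within $\varrho=C(\delta+\delta_3^c+\epsilon)$ of $1-a$, $\chi_1$, $0$ and $\chi_2-at^2$.

Let $v$ be supported on $S'$, with $\|u\|=1$. By (3), $v^TD'v=a\,u^TJ'^+u-a$, where $J'^+$ is the pseudoinverse. Take $\zeta=(\bar\alpha g+\alpha\zeta_t)/\sqrt n$ and complete three squares:

$$\begin{aligned}
u^TJ'^+u&\ge2\langle\zeta,u\rangle-\zeta^TJ'\zeta+c\|u-J'\zeta\|^2,\\
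(\bar\alpha-Z)_+^2&\ge2a\bar\alpha(\bar\alpha-Z)-a^2\bar\alpha^2,\\
(\alpha-Y)^2&\ge2at\alpha(\alpha-Y)-a^2t^2\alpha^2.
\end{aligned}$$

Here $\langle\zeta,u\rangle=\bar\alpha Z+\alpha\{tY+(1-t)\alpha\}+O(\epsilon)$. Multiply the first inequality by $a$, add the others, and use $\alpha^2+\bar\alpha^2=1$. The terms in $Y$, $Z$ and $\bar\alpha^2$ cancel, leaving

$$(\alpha-Y)^2+(\bar\alpha-Z)_+^2+v^TD'v\ge a(1-\chi_2)\alpha^2+c\|u-J'\zeta\|^2-C\varrho.$$

Also $\|J'\zeta\|\le\sqrt{\chi_1+\varrho}+C|\alpha|$. For small $\varrho$, (5) shows that the right side is at least

$$c\alpha^2+c(\kappa/4-C|\alpha|)_+^2-C\varrho.$$

The sum of the first two terms is bounded below by a positive constant.

There are at most $\exp\{Cn\delta_3\log(1/\delta_3)\}$ patterns to consider. Choose $\delta$ small, and then choose $\delta_3$ small enough for a union bound. This proves (A.9).

**Step 2: Part (ii).** Let $\beta=\hat\beta+v$ with $\|v\|\le\delta_1\sqrt n$, and let $z\in\partial P(\beta)$. The corresponding subgradient is $s=z-\hat z+X^TXv$.

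Fix $0<d\le\mu/8$. Let $T$ consist of the coordinates that are not $\mu$-safe for the reference, those at which $(\hat\beta_j,\hat z_j)$ is more than $\mu/8$ from the reference, and those with $|v_j|>d$. Then

$$|T|/n\le C\mu^{1/4}+C\epsilon^2/\mu^2+\delta_1^2/d^2.$$

Obtain $(S',D')$ from the reference pattern by labeling all of $T$ concave. Write $v=v'+v''$, where $v'$ is the part on $S'$.

On $T$ we have $(z_j-\hat z_j)v_j\ge-\nu v_j^2$. On $S'\setminus T$ this product equals $D'_{jj}v_j^2$. Off $S'$ we have $\hat\beta_j=0$ and $|\hat z_j|\le\lambda-\mu/2$, so the product is at least $\{\mu/(2d)-1\}v_j^2$. If $|T|\le\delta_3n$, then (A.9) and $\|X\|\le C$ give

$$\langle s,v\rangle\ge c_0\|v'\|^2-C\|v'\|\|v''\|+\{\mu/(2d)-1\}\|v''\|^2.$$

Choose $\mu$, then $d$, and then $\delta_1$ and $\epsilon$ sufficiently small. Part (ii) follows.

**Step 3: Part (iv).** For a stationary point $\beta'$ as in (iv), the vector $z'=X^T(y-X\beta')$ is within $C\delta_1\sqrt n$ of $\hat z$. Its value $\hat a'$ is within $C(\delta_1+\epsilon)$ of $a$. Lemma A.1(b,c) gives

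$$\tfrac1n\operatorname{tr}(\hat J'^2-\hat J')\le\chi_1-(1-a)+C(\delta_1+\epsilon)^c\le a-\kappa/2.$$

This is less than $\hat a'$ after decreasing $\delta_1$ if necessary.

**Step 4: Part (iii).** By (9), we need only treat $\beta=\hat\beta+v$ with $\|v\|\ge\delta_1\sqrt n$ and $|\tau'-\tau|\le\delta_2$, where $\tau'=\tau(\beta)$. Put $\omega=\omega(\beta)$, and define $\psi\in[0,\pi]$ by $n\hat\tau\tau'\cos\psi=n\sigma^2+\langle\hat\omega,\omega\rangle$. Then

$$\alpha=\sqrt n(\tau'\cos\psi-\hat\tau),\qquad\bar\alpha=\sqrt n\,\tau'\sin\psi,\qquad\|u\|^2\ge2n\hat\tau\tau'(1-\cos\psi).$$

Expanding the loss gives $Q(\beta)=P(\beta)+n\hat b^2/2-\langle\hat z,v\rangle+\|Xv\|^2/2$. Make the replacement (A.8) with $\delta=\epsilon$. Use $\langle\hat\xi,\hat\omega\rangle=n(\tau-b)+O(\epsilon n)$, and the fact that $|\langle g,\hat\omega\rangle|\le\epsilon n$ with high probability. Up to $O(\epsilon n)$, the result is

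$$P(\beta)+\frac n2\Big(\tau'\cos\psi-\frac{\langle\xi,\omega\rangle}n\Big)^2+\frac n2\Big(\tau'\sin\psi-\frac{\langle g,\omega\rangle}n\Big)_+^2.$$

Bound the two squares by their tangents at $b\cos\psi$ and $b\sin\psi$. The expression is then at least

$$P(\beta)+nb\tau'-nb^2/2-b\langle\xi_\psi,\omega\rangle\ \ge\ nq+c\|\omega-\omega_{\xi_\psi}\|^2-C(\delta_2+\epsilon)n.$$

The last step uses (A.7) and the strong convexity of $H_{a,b}$.

If the comparison objective were at most $Q(\hat\beta)+\epsilon n$, we would have $\|\omega-\omega_{\xi_\psi}\|^2\le C(\delta_2+\epsilon)n$. The triangle inequality and (A.7) would then give

$$\|u\|\le\sqrt{\chi_1}\,\|u\|+C\sqrt{(\delta_2+\epsilon)n}.$$

Since $\chi_1\le1-\kappa$, this contradicts $\|v\|\ge\delta_1\sqrt n$ when $\delta_2$ and $\epsilon$ are small. Part (iii) follows.

**Step 5: Degrees of freedom.** For the pattern of $\hat\beta$, put

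$$\ell(x)=\log\det(D+xX_S^TX_S),\qquad\bar\ell(x)=\log\det(D+x\hat a\Sigma_{SS})+n(\hat a-1-\log\hat a).$$

By (A.9) and (5), both have second derivative $O(n)$ near $x=1$. Lemma A.3 gives $\ell(1)\ge\bar\ell(1)-\epsilon n$.

By Step 3, stability holds with a fixed margin, so (A.5) remains valid with $D/x$ in place of $D$ for $x=1\pm\sqrt\epsilon$. Markov's inequality gives $\ell(x)\le\bar\ell(x)+\epsilon n$ at both points, with high planted probability. We include this in the property $\mathcal E$ of Lemma A.3.

Taylor's formula now gives $|\ell'(1)-\bar\ell'(1)|\le C\sqrt\epsilon\,n$. Here $\ell'(1)=\widehat{df}$ and $\bar\ell'(1)=\operatorname{tr}\hat J$. The latter is $n(1-a)+O(\epsilon^cn)$ by Lemma A.1. Since $\epsilon$ is arbitrary, (i) is proved. ∎

### A.5 Proof of Lemma 2

The residual $y-X\beta$ is a standard Gaussian matrix applied to the vector $(-\omega(\beta)/\sqrt n,\sigma)$. The comparison objective for $Q$ is therefore

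$$L(\beta)=\tfrac12\big(\tau(\beta)\|h\|-\langle\xi,\omega(\beta)\rangle/\sqrt n+\sigma g_0\big)_+^2+P(\beta),$$

where $g_0$ is a standard normal scalar. Fix $\delta>0$. With high probability, for all $\beta$ and $b'\ge0$,

$$L(\beta)\ge nb'\tau(\beta)-nb'^2/2-b'\langle\xi,\omega(\beta)\rangle+P(\beta)-\delta nb'\tau(\beta). \tag{A.10}$$

(a) Work on the convex set $\{\tau(\beta)\le\tau+1\}$, with $b'=b$. Without its last term, the right side of (A.10) is strongly convex there. By concentration and (2), at $\beta_\xi$ it has value $nq+O(\delta n)$ and a subgradient of norm $O(\delta\sqrt n)$. Thus

$$L(\beta)\ge nq+c\|\beta-\beta_\xi\|^2-C\delta n.$$

Also $L(\beta_\xi)\le nq+C\delta n$. By the two-sided comparison, the minimum of $Q$ on this set is $nq+O(\delta n)$.

Now apply the one-sided comparison to the subset on which $\tau(\beta)$ differs from $\tau$, or $P(\beta)/n$ from $EP(\beta_\xi)/n$, by at least $\delta^{1/3}$. It shows that the minimizer is not in that subset. The minimizer is therefore interior, and hence global by convexity. Since $Q=n\hat b^2/2+P$, the value $\hat b$ is also close to $b$. Take $\delta$ small.

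(b) The function $Q$ is bounded below and is quadratic on each of finitely many closed polyhedra. It attains its minimum by the Frank–Wolfe theorem.

For a minimizer $\beta$, let $B=\{j:|\beta_j|\ge\gamma\lambda\}$. The columns of $X_B$ are linearly independent. Otherwise we could move along a null vector until one coordinate vanished, which would lower $Q$. Moreover $\|\beta_{B^c}\|_1\le2Q(0)/\lambda\le Cn$, so $\|X_B\beta_B\|\le Cn$.

A column lies within $t$ of the span of any given $n-1$ or fewer other columns with probability at most $Ct\sqrt n$. By a union bound, every $X_B$ with $|B|\le n$ has smallest singular value at least $e^{-Cn}$, with high probability. Hence every minimizer has $\tau(\beta)\le e^{Cn}$.

Cover $\{\tau'\in[\sigma,e^{Cn}]:|\tau'-\tau|\ge\delta_2\}$ by $O(n/\delta)$ intervals $[\tau_i,(1+\delta)\tau_i]$, with each $\tau_i$ in this set. On each interval take the pair $(a',b')$ that (G) provides at $\tau_i$. The bounds in (G) make $\min H_{a',b'}$ concentrate, and they give $b'\tau_i\le1/\kappa$. By (A.10),

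$$L\ge n\Psi(\tau_i;a',b')-C\delta n\ge n(q+\kappa\delta_2^2-C\delta)$$

on the corresponding shell, with high probability. Take $\delta$ small, apply the comparison inequality, and sum over the shells. ∎

### A.6 Proof of Theorem 2

(a) Since $a\Sigma_{SS}+D\succeq(a-\nu/s_{\min})\Sigma_{SS}$, we have $J\preceq KI$ with $K=\{1-\nu/(as_{\min})\}^{-1}$. Hence $\chi_1\le K(1-a)$. Taking $t=0$ gives $\chi_2\le K(1-\sigma^2/\tau^2)$. Both bounds are below one under (7).

(b) These bounds and Lemma 1 give a regular branch for small $\nu$. It remains to verify (G).

For $\tau'\ge\tau_*$, take $a'=B/\tau'^2$ and $b'=B/\tau'$, where $B$ is a constant exceeding $2q+6$. Use $\Sigma\succeq\kappa I$ to bound $H$ below by a sum over coordinates. In each coordinate, treat $|\beta_j|\le M$ and $|\beta_j|>M$ separately. If $\gamma\lambda\ge M$, this gives

$$\Psi\ge\frac B2-\frac{B^2}{2\tau_*^2}-\frac{CB(M+1)}{\tau_*}-C\,E\Big(\frac{Bg_0^2}{2\kappa}-\frac{\lambda M}2\Big)_+.$$

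Choose $M$ and then $\tau_*$ so large that the right side exceeds $q+1$.

For $\sigma\le\tau'\le\tau_*$, take $b'=b$ and $a'=b/\tau'$. The function $\tau'\mapsto\Psi(\tau';b/\tau',b)$ has value $q$ and derivative zero at $\tau$. By (3), its second derivative is

$$\frac b{\tau'^3}\Big\{\sigma^2+\frac1nE\,\omega_\xi^T(I-J)\omega_\xi\Big\}.$$

On this range $J\preceq(1+C\nu)I$ for small $\nu$. The second derivative is then at least $c$, which proves (G). ∎

### A.7 Proof of Theorem 3

Constants here may depend on $\kappa,\rho,\gamma$, but not on $\epsilon$.

*The branch.* On the second leg of the path, let $A=\{j:|\beta^0_j|\ge2\gamma\lambda\}$. On the first leg, let $A$ be empty. The hypotheses give

$$|A|\le\rho n,\qquad\|\beta^0_{A^c}\|^2\le C\epsilon^3n\lambda^2,\qquad\sigma\le\epsilon\lambda.$$

Consider the rectangle $(1-\rho)/2\le a\le1$, $\sigma\le\tau\le\sqrt\epsilon\,\lambda$. Call $j$ *ordinary* if $|\xi_j|<1/(2\sqrt\epsilon)$ and either $j\in A$ or $|\beta_j^0|\le\lambda/2$.

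An ordinary coordinate in $A$ has $J_{jj}=1$ and $(\omega_\xi)_j=\tau\xi_j$. An ordinary coordinate outside $A$ has $J_{jj}=0$ and $(\omega_\xi)_j=-\beta_j^0$. Every coordinate has $J_{jj}\le2$ and $|(\omega_\xi)_j|\le\tau|\xi_j|+C\lambda$. The expected sum of $1+\xi_j^2$ over the coordinates that are not ordinary is at most $C\epsilon^3n$. Therefore

$$df=|A|+O(\epsilon^3n),\qquad\chi_1\le\rho+C\epsilon^3,\qquad E\|\omega_\xi\|^2/n\le\rho\tau^2+C\epsilon^3\lambda^2.$$

The map defined by (4) thus sends the rectangle into itself, away from the sides $a=(1-\rho)/2$ and $\tau=\sqrt\epsilon\,\lambda$. Brouwer's theorem gives a solution at the start of the path. At any solution in the rectangle, taking $t=4/(4+a)$ gives

$$\chi_2\le at^2+(1-a)+4(1-t)^2+C\epsilon^3=1-\frac{a^2}{4+a}+C\epsilon^3.$$

All these solutions are therefore uniformly regular. By Lemma 1 the initial solution continues along the whole path without leaving the rectangle. At the end, $(1-\rho)\tau^2\le\sigma^2+C\epsilon^3\lambda^2=(1+C\epsilon)\sigma^2$.

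*Locating a global minimizer.* Now let $\lambda=\sigma/\epsilon$. Let $\beta$ be a global minimizer, and put $B=\{j:|\beta_j|\ge\gamma\lambda\}$ and $m=|A\setminus B|$. Comparison with $\beta^0_A$ gives

$$Q(\beta)\le|A|\gamma\lambda^2/2+C\epsilon^2n\lambda^2.$$

Hence $|B|\le(\rho+C\epsilon^2)n$. The penalty at a coordinate outside $B$ is at least $\beta_j^2/(2\gamma)$, so

$$\|y-X\beta\|^2+\|\beta_{B^c}\|^2\le C(m+\epsilon^2n)\lambda^2.$$

A standard Gaussian $n\times k$ matrix with $k\le(1-c)n$ has smallest singular value below $t\sqrt n$ with probability at most $(Ct)^{cn}$ (Chen and Dongarra 2005). By a union bound, $\|Xv\|\ge c\|v\|$ on the span of $\beta^0$ and $\mathbb R^B$, for all $B$ of this size, with high probability. Thus

$$\|\beta^0-\beta_B\|^2\le C(m+\epsilon^2n)\lambda^2.$$

At most $C\epsilon^3n\log(1/\epsilon)\le\epsilon^2n$ coordinates of $A$ have $|\beta^0_j|<\lambda/\epsilon$. So the left side is at least $(m-\epsilon^2n)\lambda^2/\epsilon^2$. It follows that $m\le2\epsilon^2n$ and

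$$\|\beta-\beta^0\|^2\le C\epsilon^2n\lambda^2.$$

The limit $\hat\beta$ of the algorithm satisfies the same bound, by Theorem 1(d).

*Uniqueness.* Both points are stationary, with penalty subgradients $z,\hat z$ of squared norm at most $C\epsilon^2n\lambda^2$. A nonzero coordinate has $|z_j|+\nu|\beta_j|\ge\lambda$. Hence, outside a set $T$ of at most $C\epsilon^2n$ coordinates, both points are flat on $A$ and zero off $A$. With $v=\beta-\hat\beta$,

$$0=\|Xv\|^2+\langle z-\hat z,v\rangle\ge\|Xv\|^2-\nu\|v_T\|^2.$$

Project $Xv$ onto the orthogonal complement of the columns in $A\setminus T$. For fixed $T$, this projection has rank at least $(1-\rho)n$ and is independent of $X_T$. Gaussian singular value bounds and a union bound over $T$ give $\|Xv\|^2\ge\frac12(1-\rho)\|v_T\|^2$.

Since $\nu\le(1-\rho)/4$, we obtain $v_T=0$ and then $Xv=0$. The columns of $X_A$ are linearly independent, so $v=0$. ∎
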